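\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newenvironment{pf}{\par\noindent{\bf Proof}\quad}{\hfill$\Box$\par\medskip}
\newcommand{\cA}{\mathscr{A}}
\newcommand{\cC}{\mathscr{C}}
\newcommand{\cP}{\mathscr{P}}
\newcommand{\cR}{\mathscr{R}}
\newcommand{\cT}{\mathscr{T}}
\newcommand{\e}{\varepsilon}

\begin{document}
\title{\Large\bf Optimal Singular Dividends under the Sparre Andersen Model:\\ an Index Rule and the Regularity of the Free Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{135mm}
{\bf Abstract.} Consider the dividend problem with unrestricted payments in the Sparre Andersen model, with a bounded arrival intensity and a finite or infinite horizon. For an arbitrary claim size distribution, we show that the optimal dividend regions are nested in the discount rate and in the horizon. One function of the state, an index, solves the problem for all discount rates: it is optimal to pay as little as is needed to keep the index at or above the discount rate. If the arrival intensity and the claim density are Lipschitz, the free boundary of the finite-horizon HJB equation is a locally Lipschitz graph in the time direction, however many bands there are. In this case the number of bands is finite for every discount rate and almost every horizon. For $\alpha$-H\"older data the graph is locally $\alpha$-H\"older. Examples with Poisson arrivals show that these results are sharp. A $C^\infty$ density can produce a corner, or infinitely many bands at a prescribed horizon. For each $\alpha<1$, an $\alpha$-H\"older density can produce infinitely many bands throughout an interval of horizons.

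\vspace{3mm}{\bf Keywords:} Singular control, optimal dividend, renewal risk model, band strategy, index policy, free boundary.

\vspace{3mm}{\bf 2020 Mathematics Subject Classification:} 93E20, 91G05, 35R35, 49L20.
\end{minipage}
\end{center}

\section{Introduction}
The problem of maximizing the expected discounted dividends paid before ruin goes back to de Finetti \cite{dF}. For the compound Poisson model, Gerber \cite{Ge} proved that a band strategy is optimal: intervals of surplus on which nothing is paid alternate with intervals on which a lump sum is paid. Loeffen \cite{Lo} showed that one barrier suffices if the claim density is completely monotone. Azcue and Muler \cite{AM} found an example with two bands, and Avram, Palmowski and Pistorius \cite{APP} constructed the bands recursively for L\'evy models. Albrecher and Garcia Flores \cite{AG} computed further examples, assuming that the number of bands is finite. They pointed out that the way in which the bands arise from the parameters is not well understood.

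Less is known for renewal arrivals. Albrecher and Hartinger \cite{AH} showed that a horizontal barrier can fail even for exponential claims, and Mishura and Schmidli \cite{MS} studied phase-dependent barriers. For bounded dividend rates, Bai, Ma and Xing \cite{BMX} characterized the value function as a constrained viscosity solution, and Liu, Liu and Liu \cite{LLL} obtained a space-time band structure. Tian, Bai and Guo \cite{TBG} treated unrestricted payments on a finite horizon. They showed that the value function $V(s,x,w)$, where $w$ is the time since the last claim, is a constrained viscosity solution of
\begin{equation}\label{hjb}
\max\Big\{1-V_x,\ V_s+pV_x+V_w-(c+\lambda(w))V+\lambda(w)\int_0^xV(s,x-z,0)\,dG(z)\Big\}=0
\end{equation}
with $V(T,x,w)=x$. They left the optimal strategy open. They also observed that the regularity theory of Caffarelli, Ros-Oton and Serra \cite{CRS} for nonlocal obstacle problems does not cover (\ref{hjb}), in which the constraint is on the gradient. Recently, Miao \cite{Mi} solved the case of exponential claims, where the free boundary is one continuous barrier $x=b(s,w)$. This parallels the Brownian result of De Angelis and Ekstr\"om \cite{DE}. It is also shown in \cite{Mi} that, for nonexponential claims with a continuous nondecreasing hazard rate, there are parameters for which no barrier is optimal.

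We study the optimal strategy and the free boundary when there is no barrier structure and the value function is not concave. The dividend region can then be very complicated in the surplus variable. We show that it is always of threshold type in the discount rate and in the remaining time $r=T-s$. The intensity $\lambda$ is bounded throughout. The results consist of three parts.
\begin{itemize}
\item For every claim distribution there is an index $I(r,x,w)$, which does not depend on $c$, such that it is optimal to keep the largest surplus compatible with $I\ge c$ (Theorem \ref{index}). There is also a function $\Theta_c(x,w)$, which does not depend on the horizon, such that a lump sum is optimal if $r<\Theta_c(x,w)$ and is not optimal if $r>\Theta_c(x,w)$ (Theorem \ref{deadline}).
\item If $\lambda$ and the claim density are $\alpha$-H\"older, $0<\alpha\le1$, the whole free boundary in $\{x>0\}$ is the graph $r=\Theta_c(x,w)$, and this graph is locally $\alpha$-H\"older (Theorem \ref{fb}). In the Lipschitz case $\alpha=1$, the number of bands is finite for almost every $r$ (Corollary \ref{finite}).
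\item The regularity cannot be improved, even for Poisson arrivals. The free boundary can have a corner for $C^\infty$ data. In the finiteness result, ``almost every'' cannot be replaced by ``every'', and $\alpha=1$ cannot be replaced by any $\alpha<1$ (Theorem \ref{sharp}).
\end{itemize}
To our knowledge, the index rule and the description of the free boundary are new for the compound Poisson model as well. The index is defined through the value function, and we do not claim a closed formula for it.

Several ideas come from earlier work. The reduction to a deterministic problem between claims is standard for piecewise deterministic processes \cite{Da}; for claims with a density, the identity (\ref{dpp}) below is in \cite[Proposition 3.2]{Mi}. The lattice argument is that of Topkis \cite{To}, and the comparison of discount rates through tail integrals follows Quah and Strulovici \cite{QS}. We use the word index in the spirit of Gittins \cite{Gi} and Whittle \cite{Wh}. Obtaining a Lipschitz free boundary from a cone of monotone directions is classical \cite{CS}. Here the cone comes from deforming paths that are optimal against all lower paths.

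In Section 2 we give the model. Sections 3 and 4 treat the deterministic problem and connect it with the value function. Sections 5, 6 and 7 contain the three groups of results above.

\section{Model and Assumptions}
The following assumption is in force throughout the paper.
\begin{assum}\label{A1}
The premium rate $p$ is a positive constant. The waiting times between claims are independent, with survival function $\exp\{-\int_0^t\lambda(z)dz\}$, where $\lambda$ is Borel and $0\le\lambda\le\Lambda$. The claim sizes are independent of each other and of the waiting times, with a distribution function $G$ such that $G(0)=0$.
\end{assum}
No moment or net profit condition is needed, and $G$ may have atoms. We write $\bar G=1-G$. In Section 6 we add the following assumption.
\begin{assum}\label{A2}
$G$ has a density $g$, and there are $\alpha\in(0,1]$ and $H>0$ such that
\[|g(y)-g(y')|+|\lambda(y)-\lambda(y')|\le H|y-y'|^\alpha\qquad\text{for all } y,y'\ge0.\]
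\end{assum}
We allow $g(0)>0$. Thus phase-type and lognormal claims are covered with $\alpha=1$.

Start at time $0$ with surplus $x\ge0$, time $w\ge0$ since the last claim, and remaining time $r\in[0,\infty]$. Let $\sigma_1<\sigma_2<\cdots$ be the claim times and $Q_t$ the total amount of claims up to time $t$. A strategy is a nondecreasing left-continuous process $L$ with $L_0=0$, adapted to the filtration of $Q$. The surplus is
\[X_t=x+pt-Q_t-L_t,\]
and the ruin time $\tau$ is the first claim time at which $X<0$. The strategy is admissible if $X_{t+}\ge0$ for all $t<\tau$. For a discount rate $c>0$, define
\[V_c(r,x,w)=\sup_L\mathbb{E}\int_{[0,r]}e^{-ct}\mathbf{1}_{\{t<\tau\}}\,dL_t,\qquad u_c(r,x,w)=V_c(r,x,w)-x,\]
where the supremum is over admissible strategies and $dL$ has the mass $L_{t+}-L_t$ at $t$. The value function of \cite{TBG} is $V_c(T-s,x,w)$. We set $u_c=0$ for $r<0$.

\begin{defn}
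The dividend region is
\[\cP_c=\{(r,x,w):\ u_c(r,x,w)=u_c(r,y,w)\ \text{for some } y\in[0,x)\}.\]
The free boundary $\Gamma_c$ is its boundary relative to $(0,\infty)\times(0,\infty)\times[0,\infty)$. The number of bands $N_c(r,w)$ is the number of maximal nondegenerate intervals on which $u_c(r,\cdot,w)$ is constant. The index is
\[I(r,x,w)=\sup\{c>0:\ (r,x,w)\notin\cP_c\},\qquad \sup\emptyset=0.\]
\end{defn}
Thus $\cP_c$ is the set of states at which a positive lump sum is optimal. Equivalently, the gradient constraint in (\ref{hjb}) is active on a left neighbourhood of $x$. Note that $I(r,0,w)=\infty$, and that $I(r,x,w)=0$ if $r\le0<x$.

\section{The Problem between Two Claims}
Let $\cA$ be the set of right-continuous paths $\xi:[0,\infty)\to[0,\infty)$ for which $\xi(t)-pt$ is nonincreasing, and let $\cA(x)=\{\xi\in\cA:\xi(0)\le x\}$. These sets are closed under pointwise maximum $\vee$ and minimum $\wedge$.

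A \emph{reward} is a Borel function $f(t,y)$ on $[0,\infty)^2$ which is upper semicontinuous in $y$, with $f(t,0)=0$ and $|f(t,y)|\le Ce^{-\gamma t}(1+y)$ for some $C,\gamma>0$. Put
\[J_f(\xi)=\int_0^\infty f(t,\xi(t))\,dt,\qquad M_f(x)=\sup_{\xi\in\cA(x)}J_f(\xi).\]
We use two facts repeatedly. The first is the identity
\begin{equation}\label{mod}
J_f(\xi\vee\eta)+J_f(\xi\wedge\eta)=J_f(\xi)+J_f(\eta).
\end{equation}
The second, which we call \emph{compactness}, follows from Helly's theorem and Fatou's lemma. If $\xi_n\in\cA(x_n)$ and $x_n\to x$, then a subsequence converges a.e.\ to some $\xi\in\cA(x)$, and $\limsup J_f(\xi_n)\le J_f(\xi)$ along it.

\begin{defn}
A path $\xi\in\cA$ is $f$-justified if $J_f(\xi)\ge J_f(\eta)$ for all $\eta\in\cA$ with $\eta\le\xi$.
\end{defn}
If $\xi$ is $f$-justified and $\eta\le\xi$, the path equal to $\xi$ on $[0,s)$ and to $\eta$ on $[s,\infty)$ belongs to $\cA$ and lies below $\xi$. Hence
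\begin{equation}\label{tail}
\Delta(s):=\int_s^\infty[f(t,\xi(t))-f(t,\eta(t))]\,dt\ge0,\qquad s\ge0.
\end{equation}
For the same reason, $\xi(s+\cdot)$ is justified for the shifted reward $f_s=f(s+\cdot,\cdot)$.

\begin{lem}\label{max}
$J_f$ has a largest maximizer $\xi_f^x$ in $\cA(x)$. It is also the largest $f$-justified path in $\cA(x)$, and so it is nondecreasing in $x$. If $x_n\downarrow x$, then $M_f(x_n)\downarrow M_f(x)$ and $\xi_f^{x_n}\downarrow\xi_f^x$ a.e.
\end{lem}
\begin{pf}
By compactness, maximizers exist, and one of them, say $\xi$, has the largest value of $\int e^{-t}\xi(t)dt$. Every maximizer is justified. If $\eta\in\cA(x)$ is justified, (\ref{mod}) gives
\[J_f(\xi\vee\eta)-J_f(\xi)=J_f(\eta)-J_f(\xi\wedge\eta)\ge0.\]
So $\xi\vee\eta$ is a maximizer. Therefore $\eta\le\xi$ a.e., and everywhere by right-continuity. Finally, the decreasing limit of $\xi_f^{x_n}$ agrees a.e.\ with some $\zeta\in\cA(x)$. We have $\zeta\ge\xi_f^x$ and $J_f(\zeta)\ge\lim M_f(x_n)\ge M_f(x)$, so $\zeta=\xi_f^x$.
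\end{pf}

For functions on $[0,\infty)$, write $\varphi\sqsubseteq\psi$ if $\psi-\varphi$ is nonnegative and nondecreasing. For rewards, write $f\preceq f'$ if
\[J_{f'}(\xi)-J_{f'}(\eta)\ge J_f(\xi)-J_f(\eta)\quad\text{whenever $\xi$ is $f$-justified, $\eta\in\cA$ and $\eta\le\xi$.}\]
In this case every $f$-justified path is $f'$-justified, so $\preceq$ is transitive.

\begin{lem}\label{order}
Let $f,f'$ be rewards.\\
(1) We have $f\preceq f'$ if $f(t,\cdot)\sqsubseteq f'(t,\cdot)$ for all $t$. The same holds if $f'(t,y)=\rho(t)f(t,y)$, where $\rho$ is continuous and nondecreasing with $\rho(0)=1$.\\
(2) If $f\preceq f'$, then $\xi_f^x\le\xi_{f'}^x$ for all $x$, and $M_f\sqsubseteq M_{f'}$.
\end{lem}
\begin{pf}
(1) The first case is immediate. In the second, Fubini's theorem and (\ref{tail}) give
\[J_{f'}(\xi)-J_{f'}(\eta)=\Delta(0)+\int_0^\infty\Delta(s)\,d\rho(s)\ge\Delta(0).\]
(2) The path $\xi=\xi_f^x$ is $f'$-justified, so $\xi\le\xi_{f'}^x$. Taking $\eta=0$ gives $M_{f'}(x)\ge M_f(x)$. For $y\le x$ and $\zeta=\xi_{f'}^y$,
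\begin{equation}\label{diff}
M_{f'}(x)-M_{f'}(y)\ge J_{f'}(\xi\vee\zeta)-J_{f'}(\zeta)=J_{f'}(\xi)-J_{f'}(\xi\wedge\zeta).
\end{equation}
The right side is at least $J_f(\xi)-J_f(\xi\wedge\zeta)\ge M_f(x)-M_f(y)$.
\end{pf}

The next lemma recovers the maximizer from the set of states at which it has no initial jump. Let $R_t$ be the set of $y$ with $\xi_{f_t}^y(0)=y$. By Lemma \ref{max}, these are the starting points of $f_t$-justified paths. Call a path \emph{viable} if $\xi(t)\in R_t$ for all $t\ge0$.

\begin{lem}\label{viable}
Suppose that $f(t,y)+Cy$ is nondecreasing in $y$ for some constant $C$. Then $\xi_f^x$ is the largest viable path in $\cA(x)$.
\end{lem}
\begin{pf}
Justified paths are viable, because their shifts are justified. Let $Z$ be the pointwise supremum of all viable paths in $\cA(x)$. The function $Z(t)-pt$ is nonincreasing and lower semicontinuous, hence right-continuous, so $Z\in\cA(x)$. Since $\xi_{f_t}^y(0)$ is nondecreasing in $y$, the set $R_t$ contains the suprema of its nonempty bounded subsets. Thus $Z$ is viable. It remains to show that $Z$ is a maximizer.

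Put $Z(0-)=x$ and $\zeta_t=\xi_{f_t}^{Z(t-)}$. Let $Z^t$ equal $Z$ on $[0,t)$ and $\zeta_t(\cdot-t)$ afterwards. This is a viable path in $\cA(x)$, so $Z^t\le Z$. As $Z(t)\in R_t$ and $Z(t)\le Z(t-)$, we also have $\zeta_t(0)\ge Z(t)$. Hence $\zeta_t(0)=Z(t)$. Define
\[\phi(t)=J_f(Z^t)=\int_0^tf(s,Z(s))\,ds+M_{f_t}(Z(t-)).\]
Since $\zeta_t(h+\cdot)\in\cA(Z((t+h)-))$, we obtain, as $h\downarrow0$,
\[\phi(t+h)-\phi(t)\ge\int_t^{t+h}[f(s,Z(s))-f(s,Z^t(s))]\,ds\ge-C\int_t^{t+h}(Z-Z^t)\,ds=o(h).\]
If $t_n\uparrow t$, every limit path $\eta$ of $Z^{t_n}$ equals $Z$ on $[0,t)$, so $J_f(\eta)\le\phi(t)$. By compactness, $\limsup_{s\uparrow t}\phi(s)\le\phi(t)$.

Fix $b,\e>0$. By the last inequality, the set $\{t\le b:\phi(t)\ge\phi(0)-\e t\}$ contains its supremum. By the preceding one, this supremum is $b$. Thus $\phi(b)\ge\phi(0)=M_f(x)$. Letting $b\to\infty$ gives $J_f(Z)\ge M_f(x)$.
\end{pf}

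\section{Dynamic Programming Principle}
Let $\cC_c$ be the set of functions $v:(-\infty,\infty]\times[0,\infty)\to[0,p/c]$ which vanish for $r\le0$, are right-continuous in $x$, and satisfy $v(r,\cdot)\sqsubseteq v(r',\cdot)$ for $r\le r'$. Such functions are nondecreasing in each variable and Borel. The set $\cC_c$ is complete in the supremum norm. Define
\begin{gather*}
k_{c,w}(t)=\exp\Big\{-ct-\int_w^{w+t}\lambda(z)dz\Big\},\qquad a_c(r,w)=p\int_0^{r^+}k_{c,w}(t)\,dt,\qquad m(y)=\int_0^y\bar G(z)\,dz,\\
\Phi v(r,y)=\int_{[0,y]}v(r,y-z)\,dG(z),\qquad \ell_c^v(r,y,w)=\lambda(w)[\Phi v(r,y)-m(y)]-cy,\\
f_{c,r,w}^v(t,y)=k_{c,w}(t)\,\ell_c^v(r-t,y,w+t),\qquad \cT_cv(r,x,w)=a_c(r,w)+M_{f^v_{c,r,w}}(x).
\end{gather*}
The operator $\Phi$ preserves $\sqsubseteq$, and $\Phi v(r,\cdot)$ is nondecreasing and right-continuous. So $f^v_{c,r,w}$ is a reward, and it satisfies the hypothesis of Lemma \ref{viable} with $C=c+\Lambda$.

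\begin{thm}\label{DPP}
The map $v\mapsto\cT_cv(\cdot,\cdot,0)$ is a contraction on $\cC_c$, and its fixed point is $u_c(\cdot,\cdot,0)$. For this $v$, drop the superscript $v$ and denote the largest maximizer for $f_{c,r,w}$ in $\cA(x)$ by $\xi^x_{c,r,w}$. Then
\begin{equation}\label{dpp}
u_c(r,x,w)=a_c(r,w)+\max_{\xi\in\cA(x)}\int_0^\infty k_{c,w}(t)\,\ell_c(r-t,\xi(t),w+t)\,dt.
\end{equation}
It is optimal to let $X_{t+}$ follow $\xi^x_{c,r,w}$ until the first claim, and to restart in the same way from the new state after each claim.
\end{thm}
\begin{pf}
Write $k=k_{c,w}$. Since $\int_0^\infty k(t)(c+\lambda(w+t))dt=1$, we have $0\le\cT_cv\le p/c$ and
\[\int_0^\infty k(t)\lambda(w+t)\,dt\le\frac{\Lambda}{c+\Lambda}.\]
Together with Lemmas \ref{max} and \ref{order}, this shows that the map preserves $\cC_c$ and is a contraction. Let $v$ be its fixed point. Put $W=x+\cT_cv$ for $r,x\ge0$, and $W=0$ otherwise.

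Take an admissible strategy. We may assume that it pays out the entire surplus at time $r$. Between successive claims, an adapted process is a function of time and of the past claims; see \cite{Da}. Thus $X_{t+}=\xi(t)$ for $t<\sigma_1$, $t\le r$, where $\xi\in\cA(x)$ is deterministic and vanishes on $[r,\infty)$. Integration by parts gives
\[\mathbb{E}\int_{[0,r]}e^{-ct}\mathbf{1}_{\{t<\sigma_1\}}dL_t=x+\int_0^rk(t)[p-(c+\lambda(w+t))\xi(t)]\,dt.\]
The time $\sigma_1$ a.s.\ avoids the jumps of $\xi$, and $\int_{[0,y]}(y-z)dG(z)=y-m(y)$. Hence
\[\mathbb{E}\big[e^{-c\sigma_1}W(r-\sigma_1,X_{\sigma_1},0)\big]=\int_0^rk(t)\lambda(w+t)[\xi(t)-m(\xi(t))+\Phi v(r-t,\xi(t))]\,dt.\]
The sum of these two expectations is $x+a_c(r,w)+J_{f^v_{c,r,w}}(\xi)\le W(r,x,w)$. Equality holds for the largest maximizer. This path does vanish on $[r,\infty)$, since the reward is negative there for $y>0$.

We iterate this over the first $n$ claims. The remainder is at most $\mathbb{E}[e^{-c\sigma_n}(x+p\sigma_n+p/c)]$, which tends to $0$. So $V_c\le W$, and the stated strategy attains $W$. To see that this strategy is measurable, note that $\int_0^t\xi^x_{c,r,0}(s)ds$ is monotone in $r$, right-continuous in $x$ and continuous in $t$, by Lemmas \ref{max} and \ref{order}. It is therefore jointly Borel, and so is its right derivative in $t$.
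\end{pf}

We record two estimates. For $\delta>0$ and $c/2\le c'\le c$,
\begin{equation}\label{est}
0\le u_c(r+\delta,x,w)-u_c(r,x,w)\le\frac{p(c+\Lambda)}{c}\,\delta,\qquad 0\le u_{c'}-u_c\le C_c(c-c')(1+x).
\end{equation}
Indeed, by (\ref{dpp}) the supremum $d$ of the first difference satisfies $d\le p\delta+d\Lambda/(c+\Lambda)$. The second estimate follows from $e^{-c't}-e^{-ct}\le C(c-c')e^{-ct/4}$ and $V_{c/4}\le x+4p/c$.

\section{The Index and the Optimal Strategy}
Define the retention set
\[\cR_c=\{(r,x,w):\ \xi^x_{c,r,w}(0)=x\}.\]
A state belongs to $\cR_c$ if and only if some $f_{c,r,w}$-justified path starts at $x$.

\begin{prop}\label{nest}
(1) If $c'\le c$ and $r'\ge r$, then $f_{c,r,w}\preceq f_{c',r',w}$ and $u_c(r,\cdot,w)\sqsubseteq u_{c'}(r',\cdot,w)$.\\
(2) Every state outside $\cR_c$ belongs to $\cP_c$. If $c'<c$, then $\cR_c\cap\cP_{c'}=\emptyset$.
\end{prop}
\begin{pf}
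(1) Let $v\in\cC_c$ and $v'\in\cC_{c'}$ satisfy $v(r,\cdot)\sqsubseteq v'(r,\cdot)$ for all $r$. Then
\begin{equation}\label{gain}
\ell_{c'}^{v'}(r',y,w)-\ell_c^v(r,y,w)-(c-c')y\quad\text{is nondecreasing in } y.
\end{equation}
By the two cases of Lemma \ref{order}(1),
\[f^v_{c,r,w}\ \preceq\ e^{(c-c')t}f^v_{c,r,w}\ \preceq\ f^{v'}_{c',r',w}.\]
As $a_c(r,w)\le a_{c'}(r',w)$, Lemma \ref{order}(2) gives $\cT_cv(r,\cdot,w)\sqsubseteq\cT_{c'}v'(r',\cdot,w)$. Iterating from $v=v'=0$, we see that the hypothesis holds for the two fixed points. This proves (1).

(2) If $y=\xi^x_{c,r,w}(0)<x$, then $u_c(r,x,w)=u_c(r,y,w)$. Now suppose that $\xi=\xi^x_{c,r,w}$ starts at $x$. Let $y<x$ and $\zeta=\xi^y_{c',r,w}$. The path $\xi$ is justified for $e^{(c-c')t}f_{c,r,w}$. So (\ref{diff}) and (\ref{gain}) give
\[u_{c'}(r,x,w)-u_{c'}(r,y,w)\ge(c-c')\int_0^\infty k_{c',w}(t)(\xi(t)-\zeta(t))^+dt>0.\]
\end{pf}

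It follows from part (2) that
\begin{equation}\label{sandwich}
\{I>c\}\ \subset\ \{(r,x,w)\notin\cP_c\}\ \subset\ \cR_c\ \subset\ \{I\ge c\}.
\end{equation}

\begin{thm}\label{index}
Under Assumption \ref{A1}, the following hold for all $c>0$ and $r\in[0,\infty]$.\\
(1) $\{I<c\}\subset\cP_c\subset\{I\le c\}$. In particular, $\cP_c$ increases with $c$. The index is nondecreasing in $r$.\\
(2) There is a largest path $\xi\in\cA(x)$ such that
\begin{equation}\label{rule}
I(r-t,\xi(t),w+t)\ge c\qquad\text{for all } t\ge0.
\end{equation}
The strategy which follows this path, and restarts after each claim, is optimal. We call it the index rule.\\
(3) Let $c'\le c$, $r'\ge r$ and $x'\ge x$. Let $X$ and $X'$ be the surplus processes of the index rules for $(c,r,x,w)$ and $(c',r',x',w)$, driven by the same claims. Then $X_t\le X'_t$ for all $t\le r$ before the ruin of $X$.
\end{thm}
\begin{pf}
(1) The inclusions are (\ref{sandwich}). By Proposition \ref{nest}(1), a state outside $\cP_c$ stays outside $\cP_c$ when $r$ increases.

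(2) We show that the path is $\xi^x_{c,r,w}$. The shift of $f_{c,r,w}$ by $t$ is $k_{c,w}(t)f_{c,r-t,w+t}$. So Lemma \ref{viable} says that $\xi^x_{c,r,w}$ is the largest path in $\cA(x)$ along which the state stays in $\cR_c$. By (\ref{sandwich}), it satisfies (\ref{rule}).

Conversely, let $\xi\in\cA(x)$ satisfy (\ref{rule}). For every $c'<c$, the state stays in $\cR_{c'}$ along $\xi$, so $\xi\le\xi^x_{c',r,w}$. As $c'\uparrow c$, the functionals $J_{f_{c',r,w}}$ converge to $J_{f_{c,r,w}}$ uniformly on $\cA(x)$, by (\ref{est}). By compactness, a limit of the paths $\xi^x_{c',r,w}$ maximizes $J_{f_{c,r,w}}$. Hence $\xi\le\xi^x_{c,r,w}$. Optimality follows from Theorem \ref{DPP}.

(3) We have $\xi^x_{c,r,w}\le\xi^{x'}_{c',r',w}$ by Proposition \ref{nest}(1) and Lemmas \ref{max} and \ref{order}. A claim preserves the order, so the result follows by induction over the claims.
\end{pf}

The next result makes the dependence on the horizon strict. Define the \emph{deadline}
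\[\Theta_c(x,w)=\inf\{r\in[0,\infty):\ I(r,x,w)>c\},\qquad\inf\emptyset=\infty.\]

\begin{thm}\label{deadline}
Under Assumption \ref{A1}, for all $c>0$ and $R<\infty$ there is $\nu>0$ such that
\begin{equation}\label{strict}
I(r,x,w)\ge c\quad\Longrightarrow\quad I(r+\delta,x,w)\ge c+\nu\delta
\end{equation}
for all $r\le R$, $\delta\in(0,1]$ and $x,w\ge0$. Consequently, for $0\le r<\infty$,
\begin{align*}
r<\Theta_c(x,w)\quad&\Longrightarrow\quad I(r,x,w)<c\quad\text{and}\quad(r,x,w)\in\cP_c,\\
r>\Theta_c(x,w)\quad&\Longrightarrow\quad I(r,x,w)>c\quad\text{and}\quad(r,x,w)\notin\cP_c.
\end{align*}
\end{thm}
\begin{pf}
Let $b\in[c/2,c)$. Put $\e=\nu\delta$ and $b'=b+\e$, where $\nu\in(0,1]$ is chosen below, and define
\[\kappa(r)=\frac{b'}{b}\,e^{\e(R-r)},\qquad r\le R.\]
For $0<r\le R$,
\[a_{b'}(r+\delta,w)-\kappa(r)a_b(r,w)\ge p\delta e^{-(c+1+\Lambda)(R+1)}-pR\big[(1+2\e/c)e^{\e R}-e^{-\e R}\big].\]
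The bracket is $O(\e)$. So we can choose $\nu$, depending only on $c,R,\Lambda$, for which the right side is nonnegative. The left side is also nonnegative for $r\le0$.

Suppose that $v\in\cC_b$ and $v'\in\cC_{b'}$ satisfy
\begin{equation}\label{ind}
\kappa(r)v(r,\cdot)\sqsubseteq v'(r+\delta,\cdot)\qquad\text{for all } r\le R.
\end{equation}
We have $k_{b',w}(t)=e^{-\e t}k_{b,w}(t)$, $e^{-\e t}\kappa(r-t)=\kappa(r)$ and $\kappa(r)\ge b'/b$. Therefore, as functions of $y$,
\begin{align*}
\kappa(r)k_{b,w}(t)\,\Phi v(r-t,y)&\sqsubseteq k_{b',w}(t)\,\Phi v'(r+\delta-t,y),\\
k_{b',w}(t)[\lambda(w+t)m(y)+b'y]&\sqsubseteq\kappa(r)k_{b,w}(t)[\lambda(w+t)m(y)+by].
\end{align*}
It follows that
\begin{equation}\label{scaled}
\kappa(r)f^v_{b,r,w}\preceq f^{v'}_{b',r+\delta,w}.
\end{equation}
By Lemma \ref{order}(2) and the choice of $\nu$, (\ref{ind}) holds for $\cT_bv(\cdot,\cdot,0)$ and $\cT_{b'}v'(\cdot,\cdot,0)$. Iterating from $0$, we obtain (\ref{ind}), and hence (\ref{scaled}), for the fixed points.

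A positive constant factor does not change the justified paths. So $(r,x,w)\in\cR_b$ implies $(r+\delta,x,w)\in\cR_{b+\nu\delta}$. Using (\ref{sandwich}) and letting $b\uparrow c$, we obtain (\ref{strict}).

If $I(r,x,w)\ge c$, then (\ref{strict}) gives $\Theta_c(x,w)\le r$. If $r>\Theta_c(x,w)$, then $I(r,x,w)>c$ by monotonicity. The remaining assertions follow from Theorem \ref{index}(1).
\end{pf}

\section{Regularity of the Free Boundary}
In this section Assumption \ref{A2} holds. We say that two states are \emph{$\delta$-close} if each of their three coordinates differs by at most $\delta$, with the convention $\infty-\infty=0$.

\begin{lem}\label{q}
Fix $c_0>0$. There are constants $B,K$ with the following properties for all $c\ge c_0$. The function $\ell_c(r,\cdot,w)$ is continuously differentiable, and $q_c=\partial_y\ell_c+c$ is nonincreasing in $c$. Moreover:\\
(1) $q_c\le K$ everywhere, and $q_c<c_0$ for $y\ge B$;\\
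(2) $|q_c(r,y,w)-q_c(r',y',w')|\le K\delta^\alpha$ for $\delta$-close states with $\delta\le1$ and $y,y'\le B+1$.
\end{lem}
\begin{pf}
Let $\mu_{c,r}$ be the measure with $\mu_{c,r}([0,y])=u_c(r,y,0)$. By Fubini's theorem, $\ell_c$ is absolutely continuous in $y$, with
\[q_c(r,y,w)=\lambda(w)[P_c(r,y)-\bar G(y)],\qquad P_c(r,y)=\int_{[0,y]}g(y-z)\,\mu_{c,r}(dz).\]
By Proposition \ref{nest}(1), $\mu_{c,r}$ is nonincreasing in $c$. It is dominated by $\mu_{c_0,\infty}$, whose mass is at most $p/c_0$. The density $g$ is uniformly continuous and integrable, so it is bounded and tends to $0$ at infinity. Thus $P_c$ is bounded, and it tends to $0$ as $y\to\infty$, uniformly in $c\ge c_0$ and $r$. This proves (1).

Comparing a path $\xi$ with $(\xi-\delta)^+$ in (\ref{dpp}), we obtain $\mu_{c,r}((y,y+\delta])\le C\delta$. Hence
\[|P_c(r,y+\delta)-P_c(r,y)|\le H\delta^\alpha p/c_0+C\|g\|_\infty\delta.\]
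For the variable $r$, put $g_\delta(y)=\delta^{-1}\int_y^{y+\delta}g(z)dz$. Then $|g-g_\delta|\le H\delta^\alpha$, $|g_\delta'|\le H\delta^{\alpha-1}$, and
\[\int_{[0,y]}g_\delta(y-z)\,\mu_{c,r}(dz)=g_\delta(0)u_c(r,y,0)+\int_0^yg_\delta'(y-z)u_c(r,z,0)\,dz.\]
By (\ref{est}), this gives $|P_c(r,y)-P_c(r',y)|\le C\delta^\alpha$ for $|r-r'|\le\delta$ and $y\le B+1$. Since $\lambda$ is bounded and $\alpha$-H\"older and $\bar G$ is Lipschitz, (2) follows after enlarging $K$.
\end{pf}

\begin{thm}\label{holder}
Under Assumptions \ref{A1} and \ref{A2}, fix $c_0>0$ and let $B,K$ be as in Lemma \ref{q}. Then $I\le K\vee c_0$ for $x>0$, and $I\le c_0$ for $x>B$. For $\delta$-close states with $\delta\le1$ and $x,x'>0$,
\[\big|I(r,x,w)\vee c_0-I(r',x',w')\vee c_0\big|\le(K+H)\delta^\alpha.\]
\end{thm}
\begin{pf}
For $c\ge c_0$, the function $\ell_c$ is strictly decreasing in $y\ge B$. Comparing $\xi$ with $\xi\wedge B$, we see that justified paths stay in $[0,B]$. If also $c>K$, only the zero path is justified. This gives the two bounds.

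For the last assertion, let $c'=c-(K+H)\delta^\alpha\ge c_0$ and $(r,x,w)\in\cR_c$. By (\ref{sandwich}) and symmetry, it suffices to prove that $(r',x',w')\in\cR_{c'}$. Put
\[\xi=\xi^x_{c,r,w},\qquad f'=f_{c',r',w'},\qquad \tilde f(t,y)=k_{c',w'}(t)\,\ell_c(r-t,y,w+t).\]
Since $c-c'\ge H\delta^\alpha$, the ratio $k_{c',w'}/k_{c,w}$ is nondecreasing. So $\xi$ is $\tilde f$-justified by Lemma \ref{order}(1). Since $q_{c'}\ge q_c$ and $c-c'\ge K\delta^\alpha$, Lemma \ref{q}(2) gives
\begin{equation}\label{slope}
\partial_yf'(t,y')\ge\partial_y\tilde f(t,y)\qquad\text{for } 0\le y\le B,\ y'\ge0,\ |y-y'|\le\delta.
\end{equation}
We now deform $\xi$ into an $f'$-justified path which starts at $x'$. Let $d=|x-x'|$.

\medskip\noindent\emph{Case 1: $x'\le x$.} Put $\xi'=(\xi-d)^+$. Given $\eta'\in\cA$ with $\eta'\le\xi'$, put $\eta=(\eta'+d)\wedge\xi$. When $\xi(t)>d$, the interval $[\eta(t),\xi(t)]$ is the translate of $[\eta'(t),\xi'(t)]$ by $d$. Otherwise both intervals are single points. By (\ref{slope}),
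\[J_{f'}(\xi')-J_{f'}(\eta')\ge J_{\tilde f}(\xi)-J_{\tilde f}(\eta)\ge0.\]

\noindent\emph{Case 2: $x'>x$.} An upward translation would create new competitors near zero surplus, so we stretch the initial capital instead. Define
\[S_t(y)=y+\frac dx\,(y-pt)^+.\]
In terms of $z=y-pt$, this is the increasing bijection $z\mapsto z+(d/x)z^+$. Hence $\eta\mapsto S\eta$, where $(S\eta)(t)=S_t(\eta(t))$, is an order isomorphism of $\cA$. The path $S\xi$ starts at $x'$, and every path below it is $S\eta$ for some $\eta\le\xi$. For $y\le\xi(t)\le x+pt$ we have $|S_t(y)-y|\le d$. By (\ref{slope}),
\[f'(t,S_t(\xi(t)))-f'(t,S_t(\eta(t)))\ge\int_{\eta(t)}^{\xi(t)}\partial_y\tilde f(t,y)\Big(1+\frac dx\mathbf{1}_{\{y>pt\}}\Big)dy.\]
The path $\hat\eta(t)=(\eta(t)\vee pt)\wedge\xi(t)$ belongs to $\cA$. Integrating in $t$, we obtain
\[J_{f'}(S\xi)-J_{f'}(S\eta)\ge\big[J_{\tilde f}(\xi)-J_{\tilde f}(\eta)\big]+\frac dx\big[J_{\tilde f}(\xi)-J_{\tilde f}(\hat\eta)\big]\ge0.\]
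\end{pf}

We can now describe the free boundary. Let $\Omega_c=\{(x,w):x>0,\ I(\infty,x,w)>c\}$.

\begin{thm}\label{fb}
Under Assumptions \ref{A1} and \ref{A2}, the following hold for every $c>0$.\\
(1) For every $R<\infty$, the function $\Theta_c\wedge R$ is $\alpha$-H\"older on $(0,\infty)\times[0,\infty)$.\\
(2) For $x>0$, $\Theta_c(x,w)$ is finite if and only if $(x,w)\in\Omega_c$.\\
(3) For $x>0$ and $0\le r<\infty$, the differences $I(r,x,w)-c$ and $r-\Theta_c(x,w)$ have the same sign, and
\[\Gamma_c=\{(\Theta_c(x,w),x,w):\ (x,w)\in\Omega_c\}.\]
In particular, if $\lambda$ and $g$ are Lipschitz, the free boundary is a locally Lipschitz graph.
\end{thm}
\begin{pf}
As $c_0$ is arbitrary in Theorem \ref{holder}, $I$ is continuous on $\{r<\infty,\ x>0\}$. It vanishes at $r=0$. So whenever $r=\Theta_c(x,w)$ is finite, Theorem \ref{deadline} gives $r>0$ and $I(r,x,w)=c$. From now on take $c_0=c/2$.

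(1) Let $r=\Theta_c(x,w)<R$, and let $|x-x'|,|w-w'|\le\delta$. Put $h=2(K+H)\delta^\alpha/\nu$, with $\nu$ from (\ref{strict}). If $\delta\le1$ and $h\le1$, then
\[I(r+h,x',w')\ge c+\nu h-(K+H)\delta^\alpha>c.\]
Hence $\Theta_c(x',w')\le\Theta_c(x,w)+h$. By symmetry and the boundedness of $\Theta_c\wedge R$, (1) follows.

(2) If $\Theta_c(x,w)<\infty$, then $I(\infty,x,w)>c$ by monotonicity. Suppose that $\Theta_c(x,w)=\infty$, and let $b>c$. By Theorem \ref{holder}, there is $d\in(0,x)$ such that $I(r,y,w)<b$ for all $r<\infty$ and $y\in[x-d,x]$. The starting state of $\xi^x_{b,r,w}$ belongs to $\cR_b$, so $\xi^x_{b,r,w}(0)<x-d$. Thus
\[u_b(r,x,w)=u_b(r,x-d,w)\qquad\text{for all } r<\infty.\]
By monotone convergence, $V_b(r,\cdot,\cdot)\uparrow V_b(\infty,\cdot,\cdot)$. So $(\infty,x,w)\in\cP_b$, and $I(\infty,x,w)\le b$. Now let $b\downarrow c$.

(3) The assertion about signs follows from Theorem \ref{deadline} and the first paragraph. The set $\{I<c\}$ is relatively open and contained in $\cP_c$. The set $\{I>c\}$ is relatively open and disjoint from $\cP_c$. Every other point lies on the graph, and is a limit of points of both sets in the $r$ direction.
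\end{pf}

\begin{cor}\label{finite}
Let Assumptions \ref{A1} and \ref{A2} hold with $\alpha=1$.\\
(1) For all $c>0$ and $w\ge0$, we have $N_c(r,w)<\infty$ for almost every $r\in(0,\infty)$.\\
(2) For all $r\in(0,\infty]$ and $w\ge0$, we have $N_c(r,w)<\infty$ for almost every $c>0$.
\end{cor}
\begin{pf}
Let $x>0$ be the left endpoint of a maximal nondegenerate interval on which $u_c(r,\cdot,w)$ is constant. By right-continuity and maximality, $(r,x,w)\notin\cP_c$. The states just to its right belong to $\cP_c$. So $I(r,x,w)=c$, and
\[N_c(r,w)\le1+\#\{x>0:\ I(r,x,w)=c\}.\]
For $c>c_0$ this set lies in $(0,B]$. For finite $r$ it equals $\{x>0:\Theta_c(x,w)=r\}$. For a Lipschitz function $\varphi$ on $(0,B]$, the area formula gives
\[\int_{\mathbb R}\#\{x:\varphi(x)=z\}\,dz=\int_0^B|\varphi'(x)|\,dx<\infty.\]
Apply it to $\Theta_c(\cdot,w)\wedge R$ and to $I(r,\cdot,w)\vee c_0$, and let $R\to\infty$ and $c_0\to0$.
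\end{pf}

\section{Sharpness of the Results}
In this section $\lambda\equiv1$ and $c=1$, and we omit $c$ and $w$ from the notation. Thus
\[k(t)=e^{-2t},\qquad a(r)=\tfrac p2\big(1-e^{-2r^+}\big).\]
We construct a family of models in which $\ell$ is explicit on the relevant range.

Fix $R\in(0,\infty]$. Choose $\e\in(0,1/8)$ and $p$ such that
\[a(R)=2+\e,\qquad p\e<1/2.\]
This is possible because the value of $p$ given by the first condition stays bounded as $\e\to0$. Put $A=(2+\e/2,\,2+\e]$.

A \emph{profile} is a continuous function $\beta:[0,1]\to[1,3]$ which equals $1$ near $0$ and $3$ near $1$. Given a profile and $\delta\in(0,\e/14)$, define
\[y(s)=1+\delta+\delta\int_0^s\frac{\beta(z)\,dz}{1+2\delta-\delta z},\qquad G(y(s))=1-2\delta+\delta s,\qquad 0\le s\le1.\]
Then $\delta/2\le y'\le3\delta$ and $g(y(s))=(2-G(y(s)))/\beta(s)$. In particular, $g(y(0))>1$ and $g(y(1))<2/5$. Extend $g$ smoothly on both sides to a probability density supported in $[1,5/4]$, consistently with these values of $G$. We can do this so that
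\[g\ge1\ \text{ on } \{y\le y(0):G(y)\ge1/2\},\qquad g\le2/5\ \text{ on } [y(1),\infty).\]
If $\beta$ is $C^\infty$ or $\alpha$-H\"older, so is $g$. Finally, for a number $a$ put
\[\psi_a(s)=\int_0^s(a-\beta(z))\,dz.\]

\begin{lem}\label{explicit}
For $r\le R$, justified paths stay in $[0,y(1)]$. On this interval $\ell(r,y)=a(r)G(y)-m(y)-y$, and
\begin{equation}\label{psi}
\ell(r,y(s))=\ell(r,y(0))+\delta\,\psi_{a(r)}(s).
\end{equation}
If $a(r)\in A$, then $\ell(r,y)\le\ell(r,y(0))$ for all $y\le y(0)$.
\end{lem}
\begin{pf}
Let $M$ be the supremum of $u(r,y)-a(r)$ over $r\le R$ and $y\ge0$. We have $\ell=-2y$ for $y\le1$, and $\ell\le\e+M$ for $y\ge1$. By (\ref{dpp}), $M\le(\e+M)/2$. So $M\le\e$ and $\ell\le2\e$.

Suppose that a path in $\cA(1/2)$ first reaches $1$ at time $t_1$. It spends the preceding $1/(2p)$ units of time in $[1/2,1]$. Its total reward is therefore at most $e^{-2t_1}(\e-1/(2p))<0$. Hence $u(r,y)=a(r)$ for $y\le1/2$. As all claims are at least $1$, the formula for $\ell$ holds for $y\le3/2$.

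On $[y(1),3/2]$ we have $\partial_y\ell\le\frac25(2+\e)-1<0$. For $y>3/2$ we have $\ell(r,y)-\ell(r,5/4)\le M-1/4<0$. Thus $\ell(r,y)<\ell(r,y(1))$ for all $y>y(1)$, and justified paths stay in $[0,y(1)]$. Differentiation in $s$ gives (\ref{psi}).

If $a(r)\in A$, then $\ell(r,y(0))\ge(2+7\delta)(1-2\delta)-2(1+\delta)\ge0$. For $y\le y(0)$, we have $\ell\le0$ where $G\le1/2$, and $\partial_y\ell\ge2-3/2>0$ where $G\ge1/2$. This proves the last assertion.
\end{pf}

The next lemma gives a test for each of the two decisions. A level is kept if it is a record of $\psi$. It is given up if it lies in a dip which costs more to cross than can be gained beyond it.

\begin{lem}\label{test}
Let $0<r\le R$, $a=a(r)$ and $s\in(0,1)$.\\
(1) If $\psi_{a'}(s)=\max_{[0,s]}\psi_{a'}$ for some $a'\in A$ with $a'<a$, then $(r,y(s))\notin\cP$.\\
(2) For $0<h\le1-s$, put
\[d=\max_{[0,s]}\psi_a-\max_{[s,s+h]}\psi_a,\qquad \omega=\max_{[0,1]}\psi_a-\max_{[0,s]}\psi_a.\]
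Then $(r,y(s))\in\cP$ if $p\omega<\delta dh$. The same holds if $R<\infty$ and $e^{2R}\omega^2<\delta dh^2$.
\end{lem}
\begin{pf}
(1) Choose $t_0>0$ with $a(r-t_0)>a'$. Apply Lemma \ref{explicit} at the horizon $r'$ for which $a(r')=a'$. For $t<t_0$ and $y<y(s)$, it gives
\[\ell(r-t,y(s))-\ell(r-t,y)\ge(a(r-t)-a')\big(G(y(s))-G(y)\big)>0.\]
So any path $\zeta$ with $\zeta(0)<y(s)$ is strictly improved when it is replaced by $\zeta\vee y(s)$ on $[0,t_0)$. Hence $u(r,y(s))>u(r,y)$ for all $y<y(s)$.

(2) Either condition implies $d>0$. Let $s_0<s$ maximize $\psi_a$ on $[0,s]$. Suppose that a justified path $\xi$ starts at $y(s)$, and write $\xi(t)\vee y(s_0)=y(z_t)$. Comparing $\xi$ with $\xi\wedge y(s_0)$, we obtain
\[\int_0^\infty e^{-2t}F(t)\,dt\ge0,\qquad F(t)=\psi_a(z_t)-\psi_a(s_0)-(a-a(r-t))(z_t-s_0).\]
We have $F(t)\le0$ when $z_t\le s+h$, and $F<0$ near $t=0$. So $z_t$ reaches $s+h$, for the first time at some $t_1<\infty$. During the preceding $\delta h/(2p)$ units of time, $z_t\in[s,s+h]$ and $F\le-d$. Therefore
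\[\frac{\delta dh}{2p}\le\int_{t_1}^\infty e^{-2(t-t_1)}F(t)^+dt,\qquad F(t)^+\le\big(\omega-(a-a(r-t))h\big)^+.\]
The integral is at most $\omega/2$. If $R<\infty$, then $F=0$ on $[r,\infty)$, and $a-a(r-t)\ge pe^{-2R}t$ on $[0,r]$. In this case the integral is also at most $e^{2R}\omega^2/(2ph)$. Either condition now gives a contradiction. So $(r,y(s))\notin\cR$, and Proposition \ref{nest}(2) applies.
\end{pf}

\begin{thm}\label{sharp}
Let $\lambda\equiv1$ and $c=1$. Each of the following occurs for some $p>0$ and some compactly supported claim density $g$.\\
(1) For any given $R\in(0,\infty]$: $g$ is $C^\infty$ and $N(R)=\infty$.\\
(2) For any given $\alpha\in(0,1)$: $g$ is $\alpha$-H\"older and $N(r)=\infty$ for every $r$ in a nonempty open interval.\\
(3) For any given $\alpha\in(0,1)$: $g$ is $\alpha$-H\"older and $\Theta$ is not locally H\"older on $\Omega$ with any larger exponent.\\
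(4) $g$ is $C^\infty$ and $\Theta$ has a corner at a point of $\Omega$. In particular, it is not differentiable there.
\end{thm}
\begin{pf}
If two points of $\cP$ at the same horizon are separated by a point outside $\cP$, they lie in different intervals of constancy of $u$. For (1) and (2), it is thus enough to find infinitely many alternations. In (2)--(4) we take $R=1$.

\medskip(1) Let $a=a(R)$, $b_n=1/2-2^{-n}$ and $l_n=b_{n+1}-b_n=2^{-n-1}$ for $n\ge2$. Let $\chi:\mathbb{R}\to[0,1]$ be $C^\infty$ and positive exactly on $(0,1/2)$. Define
\[a-\beta(b_n+l_nz)=2^{-n^2}\big[-\chi(z)+(1+4^{-n})\chi(z-\tfrac12)\big],\qquad 0\le z\le1.\]
This function is $C^\infty$ on $[1/4,1/2]$ and vanishes to infinite order at both ends. Extend $\beta$ to a $C^\infty$ profile with $\beta\le a$ on $[0,1/4]$ and $\beta\ge a$ on $[1/2,1]$.

On $[b_n,b_{n+1}]$, the function $\psi_a$ first decreases and then increases to a value above $\psi_a(b_n)$. For $s$ slightly smaller than $b_{n+1}$, we have $\psi_a'(s)>0$ and $\psi_a(s)>\psi_a(z)$ for all $z<s$. So the quotients $(\psi_a(s)-\psi_a(z))/(s-z)$, $z<s$, have a positive lower bound. Lemma \ref{test}(1) applies with $a'$ close to $a$, and $(R,y(s))\notin\cP$.

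Next take $s=b_n+l_n/2$ and $h=l_n/4$. For large $n$, the depth $d$ is of exact order $2^{-n^2}l_n$, while $\omega=O(2^{-n^2}4^{-n}l_n)$. Thus $\omega/(dh)\to0$, and $(R,y(s))\in\cP$ for large $n$.

\medskip(2) Fix $\theta\in((1+\alpha)/2,1)$. Let $E\subset[1/3,2/3]$ be the Cantor set obtained by repeatedly keeping the two end pieces of relative length $2^{-1/\theta}$. Its Cantor function $\kappa$ is $\theta$-H\"older. Put $D=0$ on $E$ and outside $[1/3,2/3]$. On each gap $(b,b+l)$ of $E$, put
\[D(b+lz)=l^{1+\alpha}z^2(1-z)^2.\]
Then $D$ is $C^1$, $D'$ is $\alpha$-H\"older, and $|D'|\le1/5$. On $[1/3,2/3]$, define
\[\beta_0=2+\tfrac\e2(1+\kappa),\qquad\beta=\beta_0+D'.\]
Extend $\beta$ to a profile by nondecreasing Lipschitz pieces.

Take any $r$ with $a=a(r)\in(2+\e/2,\,2+\e)$, and let $s^*=\min\{s:\beta_0(s)=a\}\in E$. If $s\in E\cap(1/3,s^*)$, then Lemma \ref{test}(1) applies with $a'=\beta_0(s)$, because $\beta_0$ is nondecreasing and $D\ge0=D(s)$. So $(r,y(s))\notin\cP$.

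By minimality, $s^*$ is not the left endpoint of a construction interval of $E$. It therefore lies in the right-hand piece at infinitely many stages. This gives gaps $(b,b+l)$ with $l\to0$ and $b+l\le s^*\le b+Cl$. For such a gap, $\int_b^{s^*}(a-\beta_0)\le Cl^{1+\theta}$, and hence
\[\psi_a(z)\le\psi_a(b)+Cl^{1+\theta}-D(z)\qquad\text{for all } z\in[0,1].\]
Take $s=b+l/2$ and $h=l/4$ in Lemma \ref{test}(2). Then
\[\omega\le Cl^{1+\theta},\qquad d\ge\tfrac9{256}\,l^{1+\alpha}-Cl^{1+\theta},\qquad\frac{\omega^2}{dh^2}=O(l^{2\theta-1-\alpha})\to0.\]
So $(r,y(b+l/2))\in\cP$ for all but finitely many of these gaps, while $(r,y(b))\notin\cP$.

\medskip For (3) and (4), write $r(s)=\Theta(y(s))$. When $\beta(s)$ is in the interior of $A$, define $\bar r(s)$ by $a(\bar r(s))=\beta(s)$. For such $s$, Theorem \ref{deadline} and Lemma \ref{test} give two facts.
\begin{itemize}
\item[(a)] If $\beta\le\beta(s)$ on $[0,s]$, then $r(s)\le\bar r(s)$. This is part (1) of the lemma with $a'=\beta(s)$.
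\item[(b)] If $\beta\ge\beta(s)$ on $[s,1]$, then $r(s)\ge\bar r(s)$. This is part (2), since $d>0$ and $\omega=0$ whenever $a<\beta(s)$.
\end{itemize}

(3) For a nondecreasing profile, (a) and (b) give $a(\Theta(y(s)))=\beta(s)$ whenever $\beta(s)$ is in the interior of $A$. Choose $\beta$ to be $\alpha$-H\"older, and not H\"older with any larger exponent near one such point.

\medskip(4) Choose a $C^\infty$ profile and points $0<s_1<s_2<s_3<1$ with the following properties. The profile is nondecreasing on $[0,s_2]$. On $[s_1,s_2]$ it has a positive derivative and takes values in the interior of $A$. Moreover,
\[\beta\ge\beta(s_1)\ \text{ on } [s_1,1],\qquad\int_{s_2}^{s_3}(\beta(s_2)-\beta(z))\,dz>0.\]
By (a), $r(s)\le\bar r(s)$ on $[s_1,s_2]$ and slightly to the left of $s_1$. By (b), $r(s_1)=\bar r(s_1)$.

We claim that $r(s_2)<\bar r(s_2)$ if $\delta$ is small. There are $t_0,\gamma>0$, independent of $\delta$, such that
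\[a(r)\in A\quad\text{and}\quad\psi_{a(r)}(s_3)\ge\max_{[0,s_2]}\psi_{a(r)}+\gamma\qquad\text{for } \bar r(s_2)-2t_0\le r\le\bar r(s_2).\]
Suppose that $r(s_2)=\bar r(s_2)$. Let $\xi$ be the path of the index rule from $y(s_2)$ at the horizon $\bar r(s_2)-t_0$. By Theorem \ref{deadline}, it never takes the value $y(s_2)$. As it has no upward jumps, it stays below $y(s_2)$. Replace it on $[0,t_0)$ by $(y(s_2)+pt)\wedge y(s_3)$. By Lemma \ref{explicit}, this lowers $\ell$ by at most $2\delta$ during the climb, which takes time at most $3\delta/p$. On the rest of $[0,t_0)$, it raises $\ell$ by at least $\gamma\delta$. For small $\delta$ this contradicts the optimality of $\xi$, and the claim follows.

Let $s_0$ be the largest point of $[s_1,s_2)$ at which $r(s_0)=\bar r(s_0)$. It exists because $\Theta$ is continuous. Fix $s\in(s_0,s_2)$ and put $x=y(s)$. Since $a(r(s))<\beta(s)$, we have $\partial_y\ell<0$ near $(r(s),x)$. Thus, for all small $h>0$ and all $r\in(r(s),r(s)+h)$, we have $\partial_y\ell<0$ on $[r-h,r]\times[x-h,x+ph]$.

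At such a horizon $r$, some justified path $\xi$ starts at $x$. If $\xi(h)<x+ph$, then $\xi(t)\wedge(x-\iota+pt)$ is strictly better for small $\iota>0$, which is impossible. So $\xi(h)=x+ph$, and $(r-h,x+ph)\in\cR$. Letting $r\downarrow r(s)$, we obtain
\[\Theta(x+ph)\le\Theta(x)-h\qquad\text{for all small } h>0.\]
By continuity, the difference quotients of $\Theta$ on $[y(s_0),y(s_2)]$ are at most $-1/p$. On the other hand, $r(s_0)-r(s)\ge\bar r(s_0)-\bar r(s)$ for $s$ slightly smaller than $s_0$, and $\bar r'(s_0)>0$. So the left difference quotients of $\Theta$ at $y(s_0)$ are bounded below by a positive constant near that point. Hence $\Theta$ has a corner at $y(s_0)$.
\end{pf}

\section{Future work}
Theorem \ref{sharp}(4) shows that corners occur for smooth data, but it does not say how many there can be. We do not know whether $\Theta_c$ is then locally semiconcave, or whether the free boundary is piecewise $C^1$ for generic smooth data. A second question concerns the model with investment in \cite{BMX}. There the surplus between claims is a controlled diffusion, and the maximum of two controlled surplus processes need not be an admissible one. The identity (\ref{mod}) is then no longer available, and we do not know whether the dividend regions remain nested.

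\end{document}
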